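\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Wc}{{\mathcal W}}
\newcommand{\Yc}{{\mathcal Y}}

\begin{document}

\title{A Staircase Law for the Cache Size at Near-Maximal Coded Caching Gain in Large Combination Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $(\Hsf,\rsf,\Msf,\Nsf)$ combination network, the coded caching gain $g$ is at most the number $\Ksf_1$ of users per relay. For $g$ close to $\Ksf_1$, the asymmetric coded placement of Wan, Tuninetti, Ji and Piantanida leaves a fraction $D/\Ksf_1$ of the library uncached, where $D=\Ksf_1-g+1$. This paper studies how far that fraction can be enlarged when $\rsf\geq2$ is fixed, the number $\Hsf$ of relays grows, and there are at least as many files as users. If $\Hsf^{j-1}\ll D\ll\Hsf^{j}$ for an integer $1\leq j\leq\rsf-1$, the best possible factor tends to $\rsf/j$. The converse holds for arbitrary placement and delivery, linear or not. The factor is attained by replacing the MDS precoder with a structured linear code. The factor at the boundary scales $D=\Theta(\Hsf^j)$ is left open.
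\end{abstract}

\section{Introduction}
\label{sec:intro}
A cache-aided network fills the users' memories before their requests are known ({\it placement}) and later sends whatever is still missing ({\it delivery}). Maddah-Ali and Niesen (MAN) showed in~\cite{man} that, on a link shared by $\Ksf$ users who each store the equivalent of $\Msf$ out of $\Nsf$ files, one coded transmission can serve $\Ksf\Msf/\Nsf+1$ users. This number is the {\it coded caching gain}. The optimal shared-link load is known up to a factor of about two~\cite{yma}.

\paragraph*{\textbf{Combination networks}}
In the model of~\cite{ji}, the server reaches the users only through $\Hsf$ cacheless relays. There is one user for each set of $\rsf$ relays, so that $\Ksf=\binom{\Hsf}{\rsf}$. We write $\Ksf_i$ for the number of users common to $i$ given relays. The gain $g$ over routing cannot exceed $\Ksf_1$, and we ask for the least cache size $\Msf^\star(g)$ at which it is attained. Put $D:=\Ksf_1-g+1$.

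\paragraph*{\textbf{Past work on achievable schemes}}
Schemes with uncoded placement appear in~\cite{ji,wanuncoded,wansrds,yan,cheng}. Zewail and Yener~\cite{zy} encode each file with an MDS code and run a separate MAN scheme at each relay, which gives $1-\Msf/\Nsf=D/\Ksf_1$.

Wan, Tuninetti, Ji and Piantanida~\cite{src} coordinate the relays by merging subfiles that are cached by the same users. This saves memory for small gains, but for $g\geq\Ksf_2+2$ their cache size equals that of~\cite{zy}, and they point to this range as the one to improve. A second asymmetric placement~\cite{wanbenefits} multiplies the uncached fraction by $\rsf-o(1)$ when $D=o(\Hsf)$; see also~\cite{yan} for $D=1$. We know of no earlier scheme that gains a constant factor when $\Hsf\ll D\ll\Ksf_1$.

\paragraph*{\textbf{Past work on outer bounds}}
The bounds in~\cite{wanuncoded} assume uncoded placement. The bounds known to us that allow coded placement are of cut-set type~\cite{ji,src}. They divide by $x$ a shared-link converse for the users attached only to $x$ given relays. The choice $x=\rsf$ gives the load $(1-\Msf/\Nsf)/\rsf$. A shared link never needs a load above $\Nsf/\Msf-1$~\cite{mandec}, so larger $x$ adds nothing once $\Msf/\Nsf\geq\rsf/(\rsf+1)$. These bounds therefore permit a constant uncached fraction at every gain.

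\paragraph*{\textbf{Contributions}}
For fixed $\rsf\geq2$ and $1\leq j\leq\rsf-1$, with $\Nsf\geq\Ksf$ and $\Hsf\to\infty$, we prove that
\begin{align*}
1-\frac{\Msf^\star(g)}{\Nsf}\sim\frac{\rsf}{j}\cdot\frac{D}{\Ksf_1}
\quad\text{if}\quad \Hsf^{j-1}\ll D\ll\Hsf^{j}.
\end{align*}
In these ranges the uncached fraction of~\cite[Theorem~1]{src} can thus be improved by the factor $\rsf/j$ and, asymptotically, by no more. The converse covers coding across files, nonlinear codes and interference elimination. For $j=1$ it shows that the scheme of~\cite{wanbenefits} is asymptotically optimal. For $j\geq2$ it is matched by a new scheme.

\paragraph*{\textbf{Paper Organization}}
Section~\ref{sec:model} sets up the model and recalls the baseline. The scheme, the converse and their consequences are in Section~\ref{sec:main}. Section~\ref{sec:conclusion} lists what remains open.

\section{System Model and Related Results}
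\label{sec:model}

\subsection{Notation}
We follow the notation of~\cite{src} and assume $2\leq\rsf<\Hsf$. Let $[a:b]=\{a,\ldots,b\}$, $[n]=[1:n]$ and $\Ksf_i=\binom{\Hsf-i}{\rsf-i}$, with $\Ksf=\Ksf_0$. Relay $h$ serves the user set $\Uc_h$, and user $k$ is attached to the relay set $\Hc_k$. Entropy is written $H(\cdot)$. In asymptotic statements $\rsf$ is fixed, so $\Ksf_i=\Theta(\Hsf^{\rsf-i})$, and $a\ll b$ means $a/b\to0$.

For $j\in[\rsf-1]$, let $\chi_j$ be the least number of classes into which the users can be partitioned so that any two users in one class have fewer than $j$ relays in common. The users common to $j$ given relays lie in different classes, so $\chi_j\geq\Ksf_j$.

We use the following theorem of Pippenger and Spencer~\cite{ps}. In a sequence of $d$-regular hypergraphs with fixed edge size, where $d\to\infty$ and any two vertices lie in $o(d)$ common edges, the edges can be partitioned into $(1+o(1))d$ matchings. Take the $j$-sets of relays as vertices and, for each user $k$, the $j$-subsets of $\Hc_k$ as an edge. The degree is $\Ksf_j$, and two vertices lie in at most $\Ksf_{j+1}$ common edges. Hence
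\begin{align}
\chi_j=(1+o(1))\Ksf_j\quad\text{as }\Hsf\to\infty.
\label{eq:chi}
\end{align}

\subsection{System Model}
The library consists of independent uniform files $F_1,\ldots,F_\Nsf$ of $\Bsf$ bits each. The cache $Z_k$ of user $k$ is any function of the library with at most $\Msf\Bsf$ bits. For each demand vector $\mathbf d\in[\Nsf]^\Ksf$, relay $h$ receives a function $X_h$ of the library and passes a function of $X_h$ to each user in $\Uc_h$. User $k$ must decode $F_{d_k}$ with vanishing error probability as $\Bsf\to\infty$. The {\it max-link load} $\Rsf^\star$ is the infimum of all $\Rsf$ such that $\Rsf\Bsf$ bits per link suffice for every demand vector.

As in~\cite{src}, a gain $g\in[\Ksf_1]$ is achievable at cache size $\Msf$ if
\begin{align}
\Rsf^\star\leq\frac{\Ksf_1\delta}{\rsf g},\qquad\text{where }\delta:=1-\frac{\Msf}{\Nsf}.
\label{eq:gain}
\end{align}
We call $\delta$ the {\it uncached fraction}. Let $\Msf^\star(g)$ be the infimum of the cache sizes that satisfy~\eqref{eq:gain}.

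\subsection{Caching Schemes in~\cite{zy} and~\cite[Theorem~1]{src}}
\label{sub:baseline}
\paragraph*{Placement}
In~\cite{zy}, an $(\Hsf,\rsf)$ MDS code turns file $i$ into {\it pieces} $s_i^1,\ldots,s_i^\Hsf$. Piece $s_i^h$ consists of equal-length subfiles $s^h_{i,\Wc}$, one for each $(g-1)$-set $\Wc\subseteq\Uc_h$. For a user $k\in\Uc_h$, we call $s^h_{i,\Wc}$ {\it known} if $k\in\Wc$ and {\it missing} otherwise. Users store their known subfiles. The number $\nu$ of subfiles in a piece and the number $\ell$ missing at a given user are
\begin{align}
\nu=\binom{\Ksf_1}{g-1},\qquad
\ell=\binom{\Ksf_1-1}{g-1}=\frac{D}{\Ksf_1}\,\nu.
\label{eq:counts}
\end{align}

\paragraph*{Delivery}
For each $g$-set $\Jc\subseteq\Uc_h$, relay $h$ carries
\begin{align}
\bigoplus_{k\in\Jc}s^h_{d_k,\Jc\setminus\{k\}}
\label{eq:xor}
\end{align}
to the users in $\Jc$. Every user thereby completes $\rsf$ pieces of its requested file.

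\paragraph*{Performance}
The gain is $g$ and $\delta=D/\Ksf_1$. For $g\geq\Ksf_2+2$, \cite[Theorem~1]{src} gives the same value. We measure the room for improvement by
\begin{align}
\rho(g):=\frac{1-\Msf^\star(g)/\Nsf}{D/\Ksf_1}.
\label{eq:rho}
\end{align}

\paragraph*{Limitation}
The scheme in~\cite{src} identifies subfiles of different relays that have the same index $\Wc$. If $|\Wc|>\Ksf_2$, no two relays share an index, and the $\rsf$ pieces of a user stay independent. Yet the gain $g$ only requires the {\it missing} subfiles to be independent given the known ones. The known subfiles may satisfy linear relations, and each relation saves memory.

\section{Main Results}
\label{sec:main}
We first build a precoder whose $\rsf$ pieces at a user have a joint rank of little more than $j$ pieces when $D\ll\Hsf^j$, while all missing symbols remain free.

\begin{thm}
\label{thm:scheme}
Let $g\in[\Ksf_1]$, $j\in[\rsf-1]$, and let $q\geq2$ be an integer. Define
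\begin{align}
\eta:=\frac{\rsf}{q}+\rsf\,q^{\rsf-1}\binom{\rsf-1}{j}\frac{\Ksf_{j+1}D}{\Ksf_1}.
\label{eq:eta}
\end{align}
For every $\Nsf$, a linear scheme achieves the gain $g$ with
\begin{align}
1-\frac{\Msf}{\Nsf}=\frac{\rsf}{j+\eta}\cdot\frac{D}{\Ksf_1}.
\label{eq:scheme}
\end{align}
\end{thm}

\begin{IEEEproof}
Let $\Omega=[0:q-1]^{\Hsf}$, $v=\nu q^\Hsf$ and $c=\binom{\rsf-1}{j}\Ksf_{j+1}$. By~\eqref{eq:counts},
\begin{align}
b:=(j+\eta)v=jv+\rsf\,\frac{v}{q}+\rsf\,c\,\ell\,q^{\Hsf+\rsf-1}
\label{eq:b}
\end{align}
is an integer. Take a finite field $\mathbb F$ of characteristic two with more than $\Ksf b$ elements, and distinct $\alpha_1,\ldots,\alpha_\Hsf\in\mathbb F$. A file is a vector in $\mathbb F^b$; longer files are handled block by block.

A piece is a vector in $V=\mathbb F^{[\nu]\times\Omega}$, whose unit vectors we write as $\mathbf u(m,\omega)$. For each relay $h$, number the $(g-1)$-subsets of $\Uc_h$ by $m\in[\nu]$. Subfile $m$ of piece $h$ consists of the coordinates $\{m\}\times\Omega$. Let $m_{h,k,1},\ldots,m_{h,k,\ell}$ be the subfiles of piece $h$ that are missing at user $k\in\Uc_h$.

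\paragraph*{Precoding}
For each $h$, color $\Uc_h$ with $c$ colors so that two users of the same color share at most $j-1$ relays besides $h$. Greedy coloring succeeds, because a user shares $j$ or more such relays with at most $c$ users of $\Uc_h$, itself included.

Let $\Cc\subseteq V^\Hsf$ be spanned by the following words.
\begin{itemize}
\item[(i)] $(p(\alpha_1)\mathbf x,\ldots,p(\alpha_\Hsf)\mathbf x)$, for all $\mathbf x\in V$ and all polynomials $p$ over $\mathbb F$ of degree less than $j$.
\item[(ii)] $\mathbf u(m,\omega)$ in position $h$ and zero elsewhere, for all $h$, $m$ and $\omega$ with $\omega_h=0$.
\item[(iii)] The vector
\begin{align}
\sum_{k}\mathbf u\big(m_{h,k,i},\,\omega^{k,\xi}\big)
\label{eq:z}
\end{align}
in position $h$ and zero elsewhere, for every $h$, every color, every $i\in[\ell]$, every $\omega\in\Omega$ and every $\xi\in[0:q-1]^{\rsf-1}$. The sum is over the users $k\in\Uc_h$ of that color for which $\omega$ vanishes on $\Hc_k\setminus\{h\}$. The vector $\omega^{k,\xi}$ is obtained from $\omega$ by writing $\xi$ into these $\rsf-1$ coordinates, in increasing order.
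\end{itemize}
The sums~\eqref{eq:z} resemble the multicast messages of~\cite{szg}. Here they generate the precoder and are not transmitted.

Let $\Cc_k$ be the projection of $\Cc$ onto the positions in $\Hc_k$. The three families contribute at most the three terms of~\eqref{eq:b} to its dimension, so
\begin{align}
\dim\Cc_k\leq b.
\label{eq:dim}
\end{align}

We claim that $\Cc_k$ contains the unit word of every coordinate missing at user $k$. Fix $h\in\Hc_k$ and put $\Yc=\Hc_k\setminus\{h\}$. Let $A$ be the subspace of all $\mathbf x\in V$ such that the word equal to $\mathbf x$ at $h$ and to zero on $\Yc$ lies in $\Cc_k$.

First, $\mathbf u(m,\omega)\in A$ for every $m$ whenever $\omega$ has at most $j-1$ nonzero entries on $\Yc$. Indeed, choose $p$ of degree less than $j$ with $p(\alpha_h)=1$ and with $p(\alpha_a)=0$ for all $a\in\Yc$ such that $\omega_a\neq0$. Take the word (i) with $\mathbf x=\mathbf u(m,\omega)$. On $\Yc$ it can be nonzero only at positions $a$ with $\omega_a=0$, and these entries are cancelled by words (ii).

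Now take any $i\in[\ell]$ and $\omega'\in\Omega$. Let $\xi$ be the restriction of $\omega'$ to $\Yc$, and obtain $\omega$ from $\omega'$ by setting these entries to zero. For the color of $k$, the vector~\eqref{eq:z} lies in $A$, and the term of user $k$ is $\mathbf u(m_{h,k,i},\omega')$. For any other user $k'$ in the sum, the nonzero entries of $\omega^{k',\xi}$ on $\Yc$ lie in $\Yc\cap\Hc_{k'}$, which has at most $j-1$ elements. All other terms thus lie in $A$. Hence $\mathbf u(m_{h,k,i},\omega')\in A$, which proves the claim.

Finally, choose a linear map $G:\mathbb F^b\to\Cc$ whose composition with the projection to $\Cc_k$ is onto for every $k$. This step plays the role of the MDS code in~\cite{src}. By~\eqref{eq:dim}, surjectivity for one user is guaranteed by the nonvanishing of a nonzero polynomial (a minor) of degree at most $b$ in the entries of $G$. The product of these $\Ksf$ polynomials has degree less than $|\mathbb F|$, so such a $G$ exists. Set $(s_i^1,\ldots,s_i^\Hsf)=G(F_i)$ for each file $i$.

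\paragraph*{Placement}
Regard the symbols of the $\rsf$ pieces of user $k$ as linear forms on $\mathbb F^b$. By the claim and surjectivity, for each missing symbol there is a file value that makes it one and makes all the other symbols of these pieces zero. The $\rsf\ell q^\Hsf$ missing symbols are therefore linearly independent modulo the span of the known symbols.

Consequently, there is a space of linear forms of dimension $b-\rsf\ell q^\Hsf$ that contains the known symbols and is complementary to the span of the missing ones. User $k$ stores the values of a basis of this space on every file.

\paragraph*{Delivery}
The server sends the messages~\eqref{eq:xor}. Each user computes its known subfiles from its cache and so obtains all missing symbols of its requested file. Together with the cached forms, these span all linear forms on $\mathbb F^b$ and determine the file.

\paragraph*{Performance}
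The uncached fraction is $\delta=\rsf\ell q^\Hsf/b$, which equals~\eqref{eq:scheme} by~\eqref{eq:counts} and~\eqref{eq:b}. A relay receives $\binom{\Ksf_1}{g}q^\Hsf=(\Ksf_1/g)\,\ell q^\Hsf$ symbols and forwards a subset of them to each user. The max-link load is thus $\Ksf_1\delta/(\rsf g)$.
\end{IEEEproof}

\subsection{Converse for Arbitrary Schemes}
If the gain is close to $\Ksf_1$, the $\rsf$ relays of a user carry little more than the user lacks. Beyond its cache and its own file, the user then learns at most $\rsf\Rsf^\star-\delta$ from a delivery, on average. The next theorem bounds this slack from below.

Its proof adapts the staggered demands of the shared-link converse in~\cite[Theorem~4]{yma}. The new step is to replace each user of that argument by a class of users and to sum over all $j$-sets of relays.

\begin{thm}
\label{thm:converse}
For all $j\in[\rsf-1]$, $n\in[\chi_j]$ and $s\in[\Nsf-1]$,
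\begin{multline}
ns\Big(1-\frac{\Msf}{\Nsf-s}\Big)-\binom n2(\rsf\Rsf^\star-\delta)\\
\leq\frac{\rsf}{j}\cdot\frac{\chi_j}{\Ksf_j}\binom{s+1}{2}.
\label{eq:converse}
\end{multline}
\end{thm}

\begin{IEEEproof}
Consider any scheme with max-link load at most $\Rsf$. Entropies are measured in units of $\Bsf$ bits. We omit the Fano terms, which are finite in number and vanish as $\Bsf\to\infty$.

\paragraph*{Demands}
Fix a partition of the users into $\chi_j$ classes as in Section~\ref{sec:model}. Select $n$ distinct classes and number them $1,\ldots,n$. Select a file $F_f$. From the other files form disjoint blocks $W_1,\ldots,W_s$ of $\beta=\lfloor(\Nsf-1)/s\rfloor$ files each, and note that $s\beta\geq\Nsf-s$. Let $C_y$ denote all files outside $W_y,\ldots,W_s$. In particular, $C_1$ contains $F_f$, and $C_{y+1}=(C_y,W_y)$.

We consider rounds $t\in[n+s-1]$, each made of $\beta$ demand vectors. For $p\in[n]$ and $y\in[s]$, in the $i$-th demand vector of round $p+y-1$, all users of class $p$ request the $i$-th file of $W_y$. All requests not specified by this rule are for $F_f$.

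Write $X^t_\Yc$ for everything received by the relays in $\Yc$ in round $t$, and $X^{<t}_\Yc$ for what they receive in earlier rounds. For a user $k$ in class $p$ and $y\in[s]$, put
\begin{align*}
a_{k,y}:=H\big(X^t_{\Hc_k}\,\big|\,X^{<t}_{\Hc_k},Z_k,C_y\big),\quad t=p+y-1.
\end{align*}
We bound the sum of these numbers in two ways.

\paragraph*{Upper bound}
Han's inequality~\cite{han} says that the entropies of the $j$-subsets of $\rsf$ random variables sum to at least $\binom{\rsf-1}{j-1}$ times their joint entropy. Applying it conditionally, and then dropping part of the conditioning, gives
\begin{align*}
\binom{\rsf-1}{j-1}a_{k,y}\leq
\sum_{\Yc\subseteq\Hc_k,\,|\Yc|=j}H\big(X^t_\Yc\,\big|\,X^{<t}_\Yc,C_y\big).
\end{align*}
Fix $y$ and sum over the users of the selected classes. Each pair $(\Yc,t)$ occurs at most once, because $t$ determines the class and a class has at most one user attached to all of $\Yc$. By the chain rule, the terms with a given $\Yc$ sum to at most the entropy of the library given $C_y$, which is $(s-y+1)\beta$. Since $\binom{\Hsf}{j}\Ksf_j=\Ksf\binom{\rsf}{j}$, summing over $\Yc$ and $y$ yields
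\begin{align}
\sum_{k,y}a_{k,y}\leq
\frac{\binom{\Hsf}{j}}{\binom{\rsf-1}{j-1}}\binom{s+1}{2}\beta
=\frac{\rsf\Ksf}{j\Ksf_j}\binom{s+1}{2}\beta.
\label{eq:upper}
\end{align}

\paragraph*{Lower bound}
Fix a user $k$ in class $p$. It decodes $W_y$ in round $t=p+y-1$, so
\begin{align*}
a_{k,y}=H\big(X^t_{\Hc_k},W_y\,\big|\,X^{<t}_{\Hc_k},Z_k,C_y\big).
\end{align*}
For $y=1,\ldots,s$, these are consecutive terms of one chain rule. Therefore
\begin{align}
\sum_{y}a_{k,y}
&\geq H\big(W_1,\ldots,W_s\,\big|\,X^{<p}_{\Hc_k},Z_k,C_1\big)\notag\\
&\geq s\beta-\Msf-H\big(X^{<p}_{\Hc_k}\,\big|\,Z_k,C_1\big).
\label{eq:lower}
\end{align}
In each of the $(p-1)\beta$ demand vectors before round $p$, user $k$ requests $F_f$. The input $X$ of its $\rsf$ relays for such a vector satisfies
\begin{align*}
\rsf\Rsf\geq H(X|Z_k)=H(F_f|Z_k)+H(X|Z_k,F_f).
\end{align*}
As $C_1$ contains $F_f$, the last entropy in~\eqref{eq:lower} is at most $(p-1)\beta\,(\rsf\Rsf-H(F_f|Z_k))$.

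\paragraph*{Averaging}
Choose $f$ and the ordered list of $n$ classes uniformly and independently. Each user lies in class $p$ with probability $1/\chi_j$. Moreover, $\sum_fH(F_f|Z_k)\geq\Nsf-\Msf$, so the mean of $H(F_f|Z_k)$ is at least $\delta$. The mean of $\sum_{k,y}a_{k,y}$ is thus at least
\begin{align*}
\frac{\Ksf}{\chi_j}\Big[n(s\beta-\Msf)-\binom n2\beta\,(\rsf\Rsf-\delta)\Big].
\end{align*}
Comparing with~\eqref{eq:upper}, dividing by $\Ksf\beta/\chi_j$ and using $s\beta\geq\Nsf-s$ gives~\eqref{eq:converse}.
\end{IEEEproof}

\subsection{Comparison with~\cite[Theorem~1]{src}}
If $D=o(\Ksf_1)$, then $g\geq\Ksf_2+2$ for large $\Hsf$. In that case $\rho(g)$ in~\eqref{eq:rho} is exactly the factor by which the uncached fraction of~\cite[Theorem~1]{src} can be enlarged.

\begin{thm}
\label{thm:staircase}
Fix $\rsf\geq2$ and $j\in[\rsf-1]$. Let $\Hsf\to\infty$ with $\Nsf\geq\Ksf$, and let $g\in[\Ksf_1]$ satisfy $D=o(\Ksf_1)$.
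\begin{itemize}
\item[(a)] If $D\ll\Hsf^j$, then $\liminf\rho(g)\geq\rsf/j$.
\item[(b)] If $j=1$ or $D\gg\Hsf^{j-1}$, then $\limsup\rho(g)\leq\rsf/j$.
\end{itemize}
When both conditions hold, $\rho(g)\to\rsf/j$.
\end{thm}

\begin{IEEEproof}
(a) We have $\Ksf_{j+1}D/\Ksf_1=\Theta(D/\Hsf^j)\to0$. For fixed $q$, the number $\eta$ in~\eqref{eq:eta} thus tends to $\rsf/q$, and Theorem~\ref{thm:scheme} gives $\liminf\rho(g)\geq\rsf/(j+\rsf/q)$. Now let $q\to\infty$.

(b) Suppose that $\Msf$ satisfies~\eqref{eq:gain}, so that $\rsf\Rsf^\star-\delta\leq\delta(D-1)/g$. Apply Theorem~\ref{thm:converse} with
\begin{align*}
n=\Ksf_j,\qquad s=1+\Big\lceil\frac{\Ksf_j(D-1)}{\Ksf_1}\Big\rceil\leq D.
\end{align*}
Since $1-\Msf/(\Nsf-s)\geq\delta-s/(\Nsf-s)$, we obtain
\begin{multline*}
\delta\,\Ksf_j\Big[s-\frac{(\Ksf_j-1)(D-1)}{2g}\Big]\\
\leq\frac{\rsf}{j}\cdot\frac{\chi_j}{\Ksf_j}\binom{s+1}{2}+\frac{\Ksf_js^2}{\Nsf-s}.
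\end{multline*}
The bracket is at least $s-(s-1)\Ksf_1/(2g)$. This equals $(1-o(1))(s+1)/2$, because $g/\Ksf_1\to1$. The last term is $o(s^2)$, because $\Ksf_j/(\Nsf-s)\leq\Ksf_1/(\Ksf-\Ksf_1)\to0$. By~\eqref{eq:chi}, uniformly over such $\Msf$,
\begin{align*}
\delta\leq\Big(\frac{\rsf}{j}+o(1)\Big)\frac{s}{\Ksf_j}.
\end{align*}
For $j=1$ we have $s=D$. For $j\geq2$ we have $s/\Ksf_j\leq D/\Ksf_1+2/\Ksf_j$, which is $(1+o(1))D/\Ksf_1$ since $\Ksf_1/\Ksf_j=\Theta(\Hsf^{j-1})=o(D)$.
\end{IEEEproof}

The case $j=\rsf-1$ also gives the second-order term of the optimal load near full memory.

\begin{cor}
\label{cor:load}
Fix $\rsf\geq2$ and $\delta\in(0,1)$, and let $\Hsf\to\infty$ with $\Nsf\geq\Ksf$. Then
\begin{align*}
\liminf\Rsf^\star\geq\frac{\delta}{\rsf}+\frac{\rsf-1}{\rsf^2}\,\delta^2.
\end{align*}
For small $\delta$, $\limsup\Rsf^\star$ exceeds the right-hand side by at most $O(\delta^{2+1/\rsf})$, where the constant depends only on $\rsf$.
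\end{cor}

\begin{IEEEproof}
Take $j=\rsf-1$. For fixed $n\geq2$ and $s$, \eqref{eq:chi} and~\eqref{eq:converse} give
\begin{align*}
\binom n2\big(\rsf\liminf\Rsf^\star-\delta\big)\geq ns\delta-\frac{\rsf}{\rsf-1}\binom{s+1}{2}.
\end{align*}
Letting $n\to\infty$ with $s/n\to\delta(\rsf-1)/\rsf$ proves the first claim.

For the second claim, let $q=\lceil\delta^{-1/\rsf}\rceil$ and $\eta_0=\rsf/q+\rsf q^{\rsf-1}\delta=O(\delta^{1/\rsf})$. For small $\delta$ we have $\eta_0<1$. Choose $g$ so that $D=\lceil\Ksf_1\delta(\rsf-1+\eta_0)/\rsf\rceil$. For large $\Hsf$ we have $D\leq\delta\Ksf_1$ and hence $\eta\leq\eta_0$, so the uncached fraction~\eqref{eq:scheme} is at least $\delta$. Memory sharing with $\Msf=\Nsf$ lowers it to $\delta$ and preserves the gain. Thus
\begin{align*}
\limsup\Rsf^\star\leq\frac{\delta}{\rsf-(\rsf-1+\eta_0)\delta},
\end{align*}
and expanding in $\delta$ completes the proof.
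\end{IEEEproof}

In the same limit, the coefficient of $\delta^2$ is $1/\rsf$ for the scheme in~\cite{src} and zero for the cut-set bound.

\subsection{Numerical Results}
Table~\ref{tab:limits} shows the staircase for $\rsf=4$. Its second row refers to the corner point of gain $g$ in~\cite[Theorem~1]{wanbenefits}. With $L=\binom{\Hsf}{\rsf-1}-\rsf$, that point satisfies
\begin{align*}
\frac{\delta}{1-\delta}=\frac{\rsf D}{L}\prod_{i=1}^{D-1}\frac{\Ksf_1-i}{L-i}.
\end{align*}
For $\rsf\geq3$ and $D=o(\Ksf_1)$, each factor of the product is $1-\Theta(1/\Hsf)$. The product therefore tends to one if $D\ll\Hsf$ and to zero if $D\gg\Hsf$.

\begin{table}[t]
\centering
\caption{Limit of $\delta/(D/\Ksf_1)$ for $\rsf=4$ and $\Nsf\geq\Ksf$.}
\label{tab:limits}
\begin{tabular}{lccc}
\toprule
 & $D\ll\Hsf$ & $\Hsf\ll D\ll\Hsf^2$ & $\Hsf^2\ll D\ll\Hsf^3$\\
\midrule
\cite{zy}, \cite{src} & $1$ & $1$ & $1$\\
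\cite[Th.~1]{wanbenefits} & $4$ & $0$ & $0$\\
Optimum & $4$ & $2$ & $4/3$\\
\bottomrule
\end{tabular}
\end{table}

The converse is informative for small networks too. Take the network evaluated in~\cite{src}, with $\Hsf=6$, $\rsf=3$ and $\Nsf=20$. Pairing users with complementary relay sets gives $\chi_1=\Ksf_1=10$. Theorem~\ref{thm:converse} with $j=s=1$ and $n=10$ reads
\begin{align*}
\Rsf^\star\geq\frac{1-\Msf/20}{3}+\frac{133-10\Msf}{2565}.
\end{align*}
At $\Msf=10$, the MAN scheme shows that no cut can give more than $1/6$. By memory sharing, the cut-set bound equals $(1-\Msf/20)/3$ for all $\Msf\geq10$. The new bound is therefore strictly larger for $10\leq\Msf<13.3$. Together with~\cite{wanbenefits,yan} it gives $13.3\leq\Msf^\star(10)\leq16$, whereas~\cite[Theorem~1]{src} uses $\Msf=18$.

The scheme of Theorem~\ref{thm:scheme} is of use only in large networks. Each of its subfiles has $q^\Hsf$ symbols, and it beats~\cite{zy} only if $\eta<\rsf-j$. For $\rsf=3$, $j=2$ and $q=5$, this requires $D/\Ksf_1<2/375$.

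\section{Conclusions}
\label{sec:conclusion}
For fixed $\rsf$, $\Nsf\geq\Ksf$ and $\Hsf^{j-1}\ll D\ll\Hsf^j$ with $j\in[\rsf-1]$, the uncached fraction of the asymmetric coded placement in~\cite{src} can be enlarged asymptotically by the factor $\rsf/j$, and no scheme does better. At the scales $D=\Theta(\Hsf^j)$ with $j\in[\rsf-2]$, our results only place the factor between $\rsf/(j+1)$ and $\rsf/j$. Its value there is open. Our bounds also do not determine the optimal cache size when $g/\Ksf_1$ stays bounded away from one.

\end{document}
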